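\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\operatorname{Sym}}\newcommand{\ev}{\operatorname{ev}}
\newcommand{\LL}{\mathbb L}\newcommand{\FF}{\mathcal F}
\newcommand{\cV}{\mathcal V}\newcommand{\cE}{\mathcal E}\newcommand{\triv}{\mathbf 1}

\title{Positive realizations of formal logarithms:\\ a characterization of the moments of self-information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moments of self-information realize polynomials in formal logarithms as functions of a probability law, compatibly with marginals and conditioning. We study all such realizations that are defined for all finite random variables at once, are invariant under renaming of values, and are nonnegative on squares. Among those that are measurable and assign $\log2$ to a fair coin, the moments are the only one under which independent variables are uncorrelated. They are also the least one on every sos-convex polynomial; in particular, varentropy is the smallest variance that such a realization can have. Both results rest on a classification in degree two which needs no regularity assumption. Equivalently, we find all convexly additive distances of negative type between partitions that depend only on the joint law. As an application, every positive, measurable, normalized realization is injective on top information cohomology, for polynomials of a given even degree and sufficiently large alphabets.
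\end{abstract}

\section{Introduction}\label{sec:intro}

In the information cohomology of Baudot--Bennequin and Vigneaux \cite{BB,V}, the place of the Shannon entropy is secured by a uniqueness theorem for the chain rule. Lazovskiy, Kazantsev and Stasenko \cite{LKS} obtain classes of higher degree from the modules $\LL^{(m)}$ of polynomials of degree $m$ in formal logarithms. They send $\LL^{(m)}$ to the module $\FF_\Pi$ of measurable functions of the law by taking moments of self-informations, and prove that this morphism is injective on cohomology. For $m=1$ the morphism is forced, up to a factor, by the uniqueness of entropy. For $m\ge2$ it is a choice. We ask what the other realizations of the formal logarithms are, and what distinguishes the moments among them.

Let $\Omega=[0,1)$, and write $|A|$ for the Lebesgue measure of $A$. A \emph{variable} is a finite Borel partition of $\Omega$, modulo null sets. The common refinement of $X$ and $Z$ is $XZ$, and $\triv$ is the trivial partition. The self-information $\imath_X$ is the function equal to $-\log|A|$ on each block $A\in X$. Let $\cV$ be the real vector space with basis $\lambda_X$, $X\ne\triv$, and put $\lambda_\triv=0$. Conditioning acts on $\Sym\cV$ by the algebra endomorphisms $b_Z\lambda_X=\lambda_{XZ}-\lambda_Z$.

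A \emph{realization} is a linear functional $\Phi$ on $\Sym\cV$ with $\Phi(1)=1$ such that
\begin{enumerate}[label=(R\arabic*)]
\item $\Phi(\lambda_{X_1}\cdots\lambda_{X_m})$ depends only on the joint law of $X_1,\dots,X_m$, up to renaming of the values of each variable;
\item $\Phi(b_Zg)=\sum_{C\in Z}|C|\,\Phi_C(g)$, where $\Phi_C(g)$ is computed, by means of (R1), from the conditional laws given $C$.
\end{enumerate}
It is \emph{measurable} if the functions of the law in (R1) are Borel, \emph{positive} if $\Phi(g^2)\ge0$ for all $g$, and \emph{normalized} if $\Phi(\lambda_X)=\log2$ for a fair coin $X$. A measurable realization gives morphisms $\LL^{(m)}\to\FF_\Pi$ for all $m$ and all Boolean structures (\S\ref{ssec:coh}).

The moment map $\ev(g)=\EE\,g((\imath_X)_X)$ is a positive, measurable, normalized realization. There are many others. One can replace $\imath_X$ by the randomly rounded code length $\lfloor\imath_X+U\rfloor$, with $U$ uniform on $[0,1)$, or by the logarithm of a ratio of Poisson waiting times (Remark~\ref{rem:ex}). Nevertheless, a single condition in degree two determines all degrees.

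\begin{Theorem}[uniqueness]\label{thm:A}
Let $\Phi$ be a positive, measurable, normalized realization. If $\Phi(\lambda_X\lambda_Y)=\Phi(\lambda_X)\Phi(\lambda_Y)$ whenever $X$ and $Y$ are independent, then $\Phi=\ev$.
\end{Theorem}

Without the independence condition, the moments are singled out by an extremal property. A polynomial $g$ is \emph{sos-convex} if
\begin{equation}\label{eq:sos}
g(x)-g(y)-\nabla g(y)\cdot(x-y)
\end{equation}
is a sum of squares of polynomials in $(x,y)$. Every convex polynomial of one linear form is sos-convex \cite{AP}.

\begin{Theorem}[minimality]\label{thm:B}
Let $\Phi$ be a positive, measurable, normalized realization. Then $\Phi(g)\ge\ev(g)$ for every sos-convex $g\in\Sym\cV$. If $\Phi$ is nonnegative on all nonnegative polynomials, the inequality holds for every convex $g$.
\end{Theorem}

For instance, $\Phi(\lambda_X^2)-\Phi(\lambda_X)^2$ is at least the varentropy of $X$, and the covariance matrix of any family of $\lambda_X$ dominates that of the $\imath_X$.

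The proofs depend on a complete description of degree two. A \emph{quadratic realization} is a linear functional on $\Sym^2\cV$ satisfying (R1) and (R2); it is positive if it is nonnegative on squares of elements of $\cV$. Below, positive and negative definite functions are real and even, negative definite ones vanish at $0$, and no continuity is assumed.

\begin{Theorem}[degree two]\label{thm:C}
The positive quadratic realizations, measurable or not, are exactly the functionals given by
\[
\Phi\big((\lambda_X-\lambda_Y)^2\big)=\EE\,\psi\big(\imath_X-\imath_Y,\ e^{(\imath_X+\imath_Y)/2-\imath_{XY}}\big),
\]
\begin{equation}\label{eq:psi}
\psi(s,r)=\eta(s)+\sum_{k\ge1}\big(\phi_k(0)-r^k\phi_k(s)\big)+\gamma\,1_{r<1},
\end{equation}
where $\eta$ is negative definite on $\R$, the $\phi_k$ are positive definite on $\R$ with $\sum_k\phi_k(0)<\infty$, and $\gamma\ge0$. The data $(\eta,\phi_k,\gamma)$ are unique, and $\Phi$ is measurable if and only if $\eta$ and all $\phi_k$ are Borel.
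\end{Theorem}

Self-informations do not occur in the hypotheses of Theorem~\ref{thm:C}; positivity produces them. The second moment is the case $\psi=s^2$. Finally, the injectivity theorem of \cite{LKS} extends in the following form.

\begin{Corollary}\label{cor:D}
Let $\Phi$ be a positive, measurable, normalized realization, let $n\ge2$, and let $m\ge2$ be even. There is $q=q(\Phi,n,m)$ such that $\Phi_*:H^n(S,\LL^{(m)})\to H^n(S,\FF_\Pi)$ is injective for the Boolean structure $S$ of $n$ variables whose alphabets have at least $q$ letters each.
\end{Corollary}

We do not classify positive realizations in degrees above two. The proofs use variables with arbitrarily many values, and we make no assertion about morphisms defined on one fixed structure only. Neither positivity nor measurability can be dropped from Theorems~\ref{thm:A} and~\ref{thm:B} (Remark~\ref{rem:sharp}).

The degree one counterpart of Theorem~\ref{thm:A} is Lee's theorem \cite{Lee}, which we use. In degree two, (R2) is the convex additivity of Meil\u a \cite{M}, who combined it with lattice axioms to characterize the variation of information $H(X|Y)+H(Y|X)$. That distance corresponds to $\Phi(\lambda_X\lambda_Y)=I(X;Y)$, which Jakobsen \cite{J} showed is not positive. The series in \eqref{eq:psi} has the shape of Schoenberg's expansion on the Hilbert sphere \cite{S}, in the versions without continuity \cite{CR} and with a group factor \cite{BP}, and our use of absolute monotonicity comes from that theory. The Poisson example is Li's \cite{Li}. We know of no earlier characterization of varentropy or of the higher moments by a chain rule.

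\paragraph{Idea of the proof.} Positivity places the partitions in a Hilbert space, and (R2) makes the vector of a partition an orthogonal sum of vectors attached to its blocks. Up to an additive term, the inner products of block vectors have nonnegative differences of all orders in the measure of the intersection. This gives Theorem~\ref{thm:C}, and shows that on large uniform variables only a multiple of the second moment survives. Consequently, the information gained by cutting an event into very many equal parts behaves like a multiple of the indicator of that event. In this way the outcome $\omega$ is reconstructed from $\Phi$, and $\imath_X(\omega)$ turns out to be, up to a random factor of mean one, a conditional expectation of $\lambda_X$.

\paragraph{Organization.} Section~\ref{sec:facts} collects known results. Theorem~\ref{thm:C} is proved in Section~\ref{sec:two}, and the outcome is reconstructed in Section~\ref{sec:outcome}. Section~\ref{sec:all} contains the remaining proofs and the examples, and Section~\ref{sec:open} some open questions.

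\section{Notation and the facts used}\label{sec:facts}

\subsection{Kernels and functional equations}
A real symmetric kernel $K$ is \emph{positive definite} if $\sum t_it_jK(x_i,x_j)\ge0$ for all finite families, and \emph{negative definite} if it vanishes on the diagonal and these sums are $\le0$ whenever $\sum t_i=0$. Equivalently, $K(x,y)=\langle v_x,v_y\rangle$, respectively $K(x,y)=\|v_x-v_y\|^2$, for vectors of a real Hilbert space \cite[Ch.~3]{BCR}. A function $f$ on $\R$ is positive or negative definite if the kernel $f(s-t)$ is. We write $\Delta_hf(c)=f(c+h)-f(c)$, always with $h>0$. An additive function on an interval $(0,a)$ is linear if it is Borel, or bounded on one side on some subinterval.

\begin{Proposition}\label{prop:facts}
\begin{enumerate}[label=(\alph*)]
\item \textup{(Lee \cite{Lee})} A symmetric Borel function $f$ of finite probability vectors with $f(\frac12,\frac12)=\log2$ and
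$f(tp_1,(1-t)p_1,p_2,\dots)=f(p_1,p_2,\dots)+p_1f(t,1-t)$
is the Shannon entropy.
\item \textup{(Ng \cite{Ng})} A function on an open interval with $\Delta_h\Delta_{h'}f\ge0$ for all $h,h'$ is the sum of a convex function and an additive function $\R\to\R$.
\item \textup{(Bernstein \cite[Ch.~IV]{W})} A smooth function on $(0,a)$ whose derivatives of all orders $k\ge0$ are nonnegative is the sum there of a power series in $c$, centred at $0$, with nonnegative coefficients.
\end{enumerate}
\end{Proposition}

By (a), every measurable normalized realization has $\Phi(\lambda_X)=H(X)$.

\subsection{Cohomology}\label{ssec:coh}
This subsection is needed only for Corollary~\ref{cor:D}. For the Boolean structure $S$ of variables $X_1,\dots,X_n$, one has $\LL^{(m)}(y)=\Sym^mV_y$ for $y\subseteq[n]$, where $V_y$ has basis $\lambda_T$, $\varnothing\ne T\subseteq y$. Conditioning on $X_i$ acts by $b_i\lambda_T=\lambda_{T\cup i}-\lambda_i$. The space $\FF_\Pi(y)$ consists of the Borel functions of a law of $(X_i)_{i\in y}$, zeros being allowed, and there $b_i$ averages a function over the conditional laws given $X_i$. In both modules the $b_i$ are commuting idempotents. If $\Phi$ is a measurable realization, substitute for $\lambda_T$ the symbol of the joint variable $X_T$ and apply $\Phi$. By (R1) and (R2) this is a morphism $\LL^{(m)}\to\FF_\Pi$, again denoted by $\Phi$.

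Put $V=V_{[n]}$. For $C\subseteq[n]$ let $h_C$ be the indicator of the points of $\{0,1\}^n$ supported in $C$. The \emph{cube model} identifies $\lambda_T$ with $h_{[n]}-h_{[n]\setminus T}$. Then $b_i$ becomes multiplication by the indicator that the $i$-th coordinate is $0$. Let $\nu_C$ be the coordinates in the basis $(h_C)$.

\begin{Proposition}[{see \cite[Propositions 2.2 and 2.4]{LKS}}]\label{prop:top}
(a) Naturally in the module $G$, the group $H^n(S,G)$ is the quotient of $G([n])$ by the sum of the spaces $b_iG([n])$ and the images of the $G([n]\setminus i)$.

(b) For $m\ge2$, the class of $g\in\Sym^mV$ in $H^n(S,\LL^{(m)})$ is zero if and only if $g$ is annihilated by all monomials $\nu_{C_1}\cdots\nu_{C_m}$ such that each $i$ lies in at least one and at most $m-1$ of the $C_t$.
\end{Proposition}

\section{Classification in degree two}\label{sec:two}

For a quadratic realization put $D(X,Y)=\Phi((\lambda_X-\lambda_Y)^2)$. Then
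\begin{equation}\label{eq:polar}
2\Phi(\lambda_X\lambda_Y)=D(X,\triv)+D(Y,\triv)-D(X,Y).
\end{equation}
Thus quadratic realizations correspond to symmetric functions $D$ of the joint law such that $D(X,X)=0$ and
\begin{equation}\label{eq:ca}
D(XZ,YZ)=\sum_{C\in Z}|C|\,D(X|_C,Y|_C),
\end{equation}
where $X|_C$ carries the conditional law. Positivity means that $D$ is a negative definite kernel. In \S\S\ref{ssec:blocks}--\ref{ssec:series} we fix such a $D$.

\paragraph{Plan.} On a finite set, $D$ is expressed through inner products of block vectors (\S\ref{ssec:blocks}). These inner products change when points are subdivided, but only by additive terms, so they can be replaced by one function $\kappa$ of three real numbers (\S\ref{ssec:frames}). Positivity expands $\kappa$ in a power series (\S\ref{ssec:series}), and homogeneity identifies its coefficients (\S\ref{ssec:concl}).

\subsection{Block vectors}\label{ssec:blocks}
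Let $W$ be a finite set with positive weights; here $|A|$ denotes the weight of $A\subseteq W$. For partitions $X,Y$ of $W$ put $d(X,Y)=|W|\,D(X,Y)$, where $D$ is computed from the normalized weights. The number $d(X,Y)$ depends only on the table $(|A\cap B|)_{A\in X,B\in Y}$ and is homogeneous of degree one in it. By \eqref{eq:ca}, on a disjoint union of two weighted sets
\begin{equation}\label{eq:add}
d(X\sqcup X',Y\sqcup Y')=d(X,Y)+d(X',Y').
\end{equation}
Choose vectors with $d(X,Y)=\|v_X-v_Y\|^2$. Let $O$ be the partition of $W$ into points, let $O_A$ be obtained from $O$ by merging the points of $A$, and put $u_A=v_{O_A}-v_O$.

\begin{Lemma}\label{lem:blocks}
The number $\langle u_A,u_B\rangle$ depends only on the weighted set $A\cup B$ with its two subsets, and vanishes if $A\cap B=\varnothing$. Moreover $v_X-v_O=\sum_{A\in X}u_A$.
\end{Lemma}
\begin{proof}
We use $2\langle v_X-v_O,v_Y-v_O\rangle=d(X,O)+d(Y,O)-d(X,Y)$ and \eqref{eq:add}. For $X=O_A$, $Y=O_B$, the points outside $A\cup B$ contribute nothing, and for disjoint $A,B$ one has $d(O_A,O_B)=d(O_A,O)+d(O_B,O)$. Next, for $A\in X$,
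\[
d(X,O)=\sum_{B\in X}\|u_B\|^2,\qquad d(X,O_A)=\sum_{B\in X,\,B\ne A}\|u_B\|^2 .
\]
Hence $\langle v_X-v_O,u_A\rangle=\|u_A\|^2$, and expanding $\|v_X-v_O-\sum_Au_A\|^2$ gives $0$.
\end{proof}

\subsection{Passage to real weights}\label{ssec:frames}
A \emph{frame} is a finite set $F$ of positive reals that is linearly independent over $\Q$. Let $M_F$ be the set of its combinations with nonnegative integer coefficients, and write $F\le F'$ if $F\subseteq M_{F'}$. The following standard fact shows that the frames form a directed set.

\begin{Lemma}\label{lem:frames}
Every finite set of positive reals lies in some $M_F$.
\end{Lemma}
\begin{proof}
Let $E$ be its span over $\Q$, of dimension $l$. The $\Q$-linear maps $E\to\R$ that are positive on the given numbers form an open cone in $\R^l$ containing the inclusion $j$. Choose a basis of $\R^l$ in this cone with barycentre $j$, and perturb it to a basis of $\Q$-valued maps $\theta_1,\dots,\theta_l$. Then $j=\sum\epsilon_i\theta_i$ with $\epsilon_i>0$. After rescaling, the $\theta_i$ take positive integer values on the given numbers. Every $w\in E$ equals $\sum\theta_i(w)\epsilon_i$, so the $l$ numbers $\epsilon_i$ are independent and form the required frame.
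\end{proof}

A \emph{triple} is $(a,b,c)$ with $a,b>0$ and $0\le c\le\min(a,b)$. If all weights of points lie in $F$, the weight of a subset determines how many points of each weight it contains. So, when $c,a-c,b-c\in M_F$, Lemma~\ref{lem:blocks} allows us to define
\[
\kappa_F(a,b,c)=\langle u_A,u_B\rangle,\qquad |A|=a,\quad|B|=b,\quad|A\cap B|=c,
\]
using any set with weights in $F$.

\begin{Lemma}\label{lem:gauge}
For $F\le F'$ there is a function $\theta(a,c)$, additive in $c\in M_F$, such that $\kappa_{F'}(a,b,c)-\kappa_F(a,b,c)=\theta(a,c)+\theta(b,c)$ wherever $\kappa_F$ is defined.
\end{Lemma}
\begin{proof}
Split every point $i$ into a set $i'$ of points with weights in $F'$; primes will denote the resulting sets, partitions and vectors. Tables do not change, so we may take $v_X=v'_{X'}$. By Lemma~\ref{lem:blocks}, $u_A=u'_{A'}-\sum_{i\in A}u'_{i'}$. If $w_i$ is the weight of $i$, orthogonality for disjoint sets gives
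\[
\kappa_{F'}(a,b,c)-\kappa_F(a,b,c)=\sum_{i\in A\cap B}\big(\kappa_{F'}(a,w_i,w_i)+\kappa_{F'}(b,w_i,w_i)-\kappa_{F'}(w_i,w_i,w_i)\big).
\]
For $w\in F$ put $\theta(a,w)=\kappa_{F'}(a,w,w)-\frac12\kappa_{F'}(w,w,w)$ if $a-w\in M_F$, and $\theta(a,w)=0$ otherwise. Extend additively to $M_F$.
\end{proof}

Call a formal real linear combination of triples \emph{stable} if the value of $\kappa_F$ on it is the same for all sufficiently large $F$. This eventual value is a linear functional on the subspace of stable combinations. Extend it linearly to all combinations, in any way. We obtain a function $\kappa$ of triples, symmetric in $a,b$ and zero for $c=0$.

By Lemma~\ref{lem:gauge} the combinations
\begin{equation}\label{eq:stable}
\Delta_h\Delta_{h'}\kappa(a,b,c),\qquad \kappa(a,a,c)+\kappa(b,b,c)-2\kappa(a,b,c)
\end{equation}
are stable; differences are always taken in $c$. They are homogeneous of degree one in all their arguments, because $\kappa_{tF}(ta,tb,tc)=t\kappa_F(a,b,c)$. Also
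\begin{equation}\label{eq:d}
d(X,Y)=\sum_{A\in X}\kappa(a,a,a)+\sum_{B\in Y}\kappa(b,b,b)-2\sum_{A,B}\kappa(a,b,c),
\end{equation}
where $a=|A|$, $b=|B|$, $c=|A\cap B|$. Indeed, by Lemma~\ref{lem:blocks} this holds for $\kappa_F$ as soon as $M_F$ contains the entries of the table.

\subsection{The power series}\label{ssec:series}

\begin{Lemma}\label{lem:diff}
For $a_i>0$ and $t_i\in\R$, finitely many, let $f(c)=\sum_{i,j}t_it_j\kappa(a_i,a_j,c)$ on $[0,\min a_i]$. Then $\Delta_{h_1}\cdots\Delta_{h_k}f\ge0$ for all $k\ge2$. If $\sum t_i=0$, then also $f\ge0$.
\end{Lemma}
\begin{proof}
The quantities in question are linear combinations of those in \eqref{eq:stable}, hence stable. It therefore suffices to prove the inequality for every $k\ge0$ with $\kappa_F$ in place of $\kappa$, for large $F$.

Fix $c$ with $c+\sum h_l\le\min a_i$. Take disjoint sets $C_0,C_1,\dots,C_k$ of weights $c,h_1,\dots,h_k$. For each $i$, each $I\subseteq[k]$ and each $p=1,\dots,N$, enlarge $C_0\cup\bigcup_{l\in I}C_l$ to a set $A(i,I,p)$ of weight $a_i$, using new points every time. Put $w_p=\sum_{i,I}t_i(-1)^{|I|}u_{A(i,I,p)}$. For $p\ne p'$,
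\[
\langle w_p,w_{p'}\rangle=\sum_{i,j}t_it_j\sum_{I,I'}(-1)^{|I|+|I'|}\kappa_F\Big(a_i,a_j,c+\sum_{l\in I\cap I'}h_l\Big)=:\delta .
\]
For each $l$, the case $l\in I\cap I'$ shifts the argument by $h_l$, and the other three cases leave it fixed and have total sign $-1$. So $\delta$ is the required difference. The norm $\|w_p\|$ depends on neither $p$ nor $N$, and
$0\le\|\sum_pw_p\|^2=N\|w_1\|^2+N(N-1)\delta$. Letting $N\to\infty$ gives $\delta\ge0$.
\end{proof}

\begin{Lemma}\label{lem:bern}
Let $f:[0,a]\to\R$ satisfy $f(0)=0$ and $\Delta_{h_1}\cdots\Delta_{h_k}f\ge0$ for all $k\ge2$. Then
\[
f(c)=\alpha(c)+\sum_{k\ge2}n_kc^k+j\,1_{c=a}\qquad(0\le c\le a),
\]
with $\alpha$ additive and $n_k,j\ge0$.
\end{Lemma}
\begin{proof}
By Proposition~\ref{prop:facts}(b), $g=f-\alpha$ is convex on $(0,a)$ for some additive $\alpha$. Its right derivative has nonnegative differences of all orders $\ge1$. Being monotone and midpoint convex, this derivative is convex, hence continuous. Repeating the argument, we see that $g$ is smooth on $(0,a)$ with $g^{(k)}\ge0$ for $k\ge2$. By Proposition~\ref{prop:facts}(c) applied to $g''$, we have $g(c)=\sum_{k\ge0}n_kc^k$ on $(0,a)$, with $n_k\ge0$ for $k\ge2$.

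As $h\to0$, the nonnegative numbers $\Delta_h^2g(0)$ and $\Delta_h^3g(0)$ tend to $-n_0$ and $n_0$, so $n_0=0$. Absorb $n_1c$ into $\alpha$. Then $g(a)-g(a-h)\ge g(a-h)-g(a-2h)\ge0$ for small $h$, so the series converges at $a$ to a number not exceeding $g(a)$.
\end{proof}

An additive function given near $0$ by a power series without linear term is zero. Hence in any expansion of this form, whatever the signs, $\alpha$ and the $n_k$ are determined by the germ of $f$ at $0$.

\subsection{Conclusion}\label{ssec:concl}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
\emph{Step 1: expansion of $\kappa$.} Apply Lemmas~\ref{lem:diff} and~\ref{lem:bern} with one and with two numbers $a_i$. By polarization,
\[
\kappa(a,b,c)=\alpha_{a,b}(c)+\sum_{k\ge2}K_k(a,b)c^k+J(a,b)\,1_{c=\min(a,b)},
\]
with $\alpha_{a,b}$ additive, the series absolutely convergent, and $J(a,a)\ge0$. The same lemmas with arbitrarily many $a_i$ show that each $K_k$ is a positive definite kernel. If $a<b$, the function $\kappa(b,b,\cdot)$ has no jump at $a$. The choice $(t_1,t_2)=(1,t)$ then gives $J(a,a)+2tJ(a,b)\ge0$ for all real $t$, so $J(a,b)=0$.

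If $\sum t_i=0$, then $f\ge0$ in Lemma~\ref{lem:diff}. So its additive part $\sum t_it_j\alpha_{a_i,a_j}(c)$ is at least $-O(c^2)$ near $0$, and is therefore linear with nonnegative slope. It follows that
\[
\alpha_{a,a}(c)+\alpha_{b,b}(c)-2\alpha_{a,b}(c)=\rho(a,b)\,c
\]
for a negative definite kernel $\rho$.

\emph{Step 2: homogeneity.} The homogeneity of \eqref{eq:stable} gives
\[
K_{k+1}(ta,tb)=t^{-k}K_{k+1}(a,b),\qquad J(ta,ta)=tJ(a,a),\qquad\rho(ta,tb)=\rho(a,b).
\]
Thus, with $s=\log(b/a)$,
\[
2K_{k+1}(a,b)=(ab)^{-k/2}\phi_k(s),\qquad2J(a,a)=\gamma a,\qquad\rho(a,b)=\eta(s),
\]
where $\phi_k$ is positive definite, $\eta$ is negative definite and $\gamma\ge0$. Convergence at $a=b=c=1$ gives $\sum\phi_k(0)<\infty$. Substitute in \eqref{eq:d}, using $a=\sum_Bc$ and $\alpha_{a,a}(a)=\sum_B\alpha_{a,a}(c)$, and likewise for $b$. The result is
\[
d(X,Y)=\sum_{A,B:\ c>0}c\,\psi\Big(\log\frac ba,\ \frac c{\sqrt{ab}}\Big),
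\]
which is the formula of the theorem.

\emph{Step 3: the converse.} Given data $(\eta,\phi_k,\gamma)$ and finitely many variables, fix $\omega\in\Omega$, and let $A\in X$, $B\in Y$ be the blocks containing it. The kernel $r=|A\cap B|/\sqrt{|A||B|}$ is a Gram kernel of unit vectors in $L^2(\Omega)$. By Schur's product theorem $r^k\phi_k(s)$ is positive definite, with constant diagonal $\phi_k(0)$. So $\phi_k(0)-r^k\phi_k(s)$ is negative definite, as are $\eta(s)$ and $1_{r<1}=1_{A\ne B}$. Hence $\psi(s,r)$ is negative definite for each $\omega$, and so is its mean. At a point of $C\in Z$, the pairs $(XZ,YZ)$ and $(X|_C,Y|_C)$ have the same $s$ and $r$. This gives \eqref{eq:ca}.

\emph{Step 4: uniqueness and measurability.} The function $\psi_0(r)=\psi(0,r)$ is always Borel and has a finite limit at $0$. For a circulant table whose first row is proportional to a probability vector $(c_i)$, one has $D=\sum c_i\psi_0(c_i)$. Take one entry $c\in[0,1]$ and $N$ entries $(1-c)/N$. The limit as $N\to\infty$ is $c\psi_0(c)+(1-c)\psi_0(0+)$, so $D$ determines $\psi_0$.

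Next put $\chi(p)=p\,\psi(\log p,\sqrt p)$ and $\chi(0)=0$. Then
\[
d\begin{pmatrix}c&a-c\\ b-c&0\end{pmatrix}=c\,\psi\Big(\log\frac ba,\frac c{\sqrt{ab}}\Big)+a\chi\Big(1-\frac ca\Big)+b\chi\Big(1-\frac cb\Big).
\]
The case $a=b=1$ determines $\chi$ on $[0,1)$. The general case then determines $\psi(s,r)$ for $0<r\le e^{-|s|/2}$, and shows that it is Borel if $D$ is. The numbers $\eta(s)+\sum\phi_k(0)$ and $-\phi_k(s)$ are the Taylor coefficients of $\psi(s,\cdot)$ at $0$, obtained by successive limits, and $\gamma=\psi_0(1-)$. So the data are unique, and Borel if $D$ is. Borel data clearly give a Borel $D$.
\end{proof}

\section{Reconstruction of the outcome}\label{sec:outcome}

In this section $\Phi$ is a positive, measurable, normalized realization, and $\|g\|=\Phi(g^2)^{1/2}$. We write $U_N$ for any variable that is uniform on $2^N$ values.

\subsection{Large uniform variables}

\begin{Lemma}\label{lem:gauss}
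On $\Sym^2\cV$ one has $\Phi=\sigma^2\ev+\Psi$, where $\sigma\ge0$ and $\Psi$ is a positive quadratic realization with $\Psi(\lambda_{U_N}^2)=o(N^2)$.
\end{Lemma}
\begin{proof}
Let $(\eta,\phi_k,\gamma)$ be the data of $\Phi$. We split off the quadratic part of $\eta$ in the usual way. Write $\eta(s-t)=\|\beta(s)-\beta(t)\|^2$ with $\beta(0)=0$, in a Hilbert space spanned by the values of $\beta$. Translations extend to affine isometries, so $\beta(s+t)=\beta(s)+\pi(s)\beta(t)$ for an orthogonal representation $\pi$ of the discrete group $\R$. Decompose $\beta=\beta_0+\beta_1$, where $\beta_0$ is the projection on the invariant vectors. Then $\beta_0$ is additive and $\eta_1=\|\beta_1\|^2$ is negative definite.

By the mean ergodic theorem, $\beta_1(Nt)/N=\frac1N\sum_{j=0}^{N-1}\pi(t)^j\beta_1(t)$ converges. The limit is invariant, since $(\pi(s)-1)\beta_1(Nt)=(\pi(Nt)-1)\beta_1(s)$ is bounded in $N$. Hence the limit is $0$. Thus $\|\beta_0(t)\|^2=\lim\eta(Nt)/N^2$ is Borel, and the biadditive form $\langle\beta_0(s),\beta_0(t)\rangle$ must be $\sigma^2st$.

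So $\eta(s)=\sigma^2s^2+\eta_1(s)$. Let $\Psi$ have the data $(\eta_1,\phi_k,\gamma)$. Then $\Psi(\lambda_{U_N}^2)\le\eta_1(N\log2)+2\sum\phi_k(0)+\gamma=o(N^2)$.
\end{proof}

\subsection{Adjoining functions of the outcome}
Let $\cE$ be the space of simple functions on $\Omega$, modulo null sets, and let $\imath:\cV\to\cE$ be the linear map $\lambda_X\mapsto\imath_X$. A sequence $(\ell_N)$ in $\cV$ is an \emph{approximation} of $f\in\cE$ if
\[
\imath(\ell_N)=f,\qquad\Psi(\ell_N^2)\to0,\qquad\sup_N\Phi(\ell_N^{2k})<\infty\ \text{ for all }k.
\]
By repeated use of the Cauchy--Schwarz inequality, every mixed moment of terms of finitely many such sequences is bounded. In particular, linear combinations of approximations are approximations.

For a block $A$ of a variable $Z$, let $Z_N$ be obtained by cutting $A$ into $2^N$ parts of equal measure. We call
\[
p_N=\frac{\lambda_{Z_N}-\lambda_Z}{N\log2}
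\]
a \emph{probe} of $A$. It is fixed by $b_Y$ whenever $Z$ refines $Y$. Its restriction to $A$ is $\lambda_{U_N}/(N\log2)$, and its restriction to any set disjoint from $A$ is $0$.

\begin{Lemma}\label{lem:probe}
A probe of $A$ is an approximation of $1_A$. Hence every $f\in\cE$ has an approximation.
\end{Lemma}
\begin{proof}
Clearly $\imath(p_N)=1_A$. By (R2), the numbers $\Psi(p_N^2)$ and $\Phi(p_N^{2k})$, $k\ge1$, are $|A|$ times the corresponding numbers for $\lambda_{U_N}/(N\log2)$. The first tends to $0$ by Lemma~\ref{lem:gauss}. For the second, take successive refinements $\triv=U_0,U_1,\dots,U_N$ and put $x_j=\lambda_{U_j}-\lambda_{U_{j-1}}$. By (R2), $\Phi(x_j^{2k})=\Phi(\lambda_{U_1}^{2k})$. Apply \eqref{eq:sos} to the $2k$-th power with $x=x_j$ and $y=\frac1N\sum_jx_j=\lambda_{U_N}/N$, and average over $j$. This gives $\Phi(y^{2k})\le\Phi(\lambda_{U_1}^{2k})$.
\end{proof}

Two approximations of the same function satisfy
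\[
\|\ell_N-\ell'_M\|^2=\Psi\big((\ell_N-\ell'_M)^2\big)\to0\qquad(N,M\to\infty),
\]
because $\imath(\ell_N-\ell'_M)=0$. Write $\hat f$ for $f\in\cE$ regarded as an element of degree one of $\Sym(\cV\oplus\cE)$. We extend $\Phi$ to this algebra by
\[
\Phi(g\,\hat f_1\cdots\hat f_l)=\lim_N\Phi(g\,\ell_{1,N}\cdots\ell_{l,N}),\qquad g\in\Sym\cV,
\]
where $(\ell_{i,N})$ approximates $f_i$. Replacing one factor at a time and using Cauchy--Schwarz shows that the limit exists and does not depend on the approximations. It is symmetric and multilinear in the $f_i$.

The extension is positive, and it is nonnegative on all nonnegative polynomials if $\Phi$ was. For any approximation of $f$ we have $\|\ell_N-\hat f\|\to0$. By Cauchy--Schwarz, the elements of norm zero form an ideal on which $\Phi$ vanishes.

Put $\tau=\hat1_\Omega$; this element has degree one and is not the unit. Using the probe $\lambda_{U_N}/(N\log2)$, we find
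\begin{equation}\label{eq:tau}
\Phi(\tau)=1,\qquad\Phi(\tau^2)=\sigma^2 .
\end{equation}

\begin{Lemma}\label{lem:mix}
For every polynomial $g$ in $l$ variables and all $f_1,\dots,f_l\in\cE$,
\[
\Phi\big(g(\hat f_1,\dots,\hat f_l)\big)=\int_\Omega\Phi\big(g(f_1(\omega)\tau,\dots,f_l(\omega)\tau)\big)\,d\omega .
\]
In particular $\|\hat1_B\hat1_{B'}\|=0$ for disjoint $B,B'$.
\end{Lemma}
\begin{proof}
Choose $Z$ such that all $f_i$ are constant on its blocks, and a probe $p_{A,N}$ of each $A\in Z$. The approximations $\sum_Af_i(A)p_{A,N}$ are fixed by $b_Z$ and restrict on $A$ to $f_i(A)\lambda_{U_N}/(N\log2)$. Apply (R2) and pass to the limit.
\end{proof}

\subsection{Self-information as a conditional expectation}

\begin{Proposition}\label{prop:cond}
For every variable $X$ and every $g\in\Sym\cE$ one has $\Phi\big((\lambda_X-\hat\imath_X)\,g\big)=0$.
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem:mix}, modulo elements of norm zero, $g$ is a linear combination of $1$ and of powers $\hat1_B^{\,k}$, $k\ge1$. For $g=1$ both terms equal $H(X)$. Fix $k\ge1$ and put $T(X,B)=\Phi(\lambda_X\hat1_B^{\,k})$.

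\emph{Step 1: a density.} By Lemma~\ref{lem:mix}, $T$ is finitely additive in $B$, and $|T(X,B)|\le\|\lambda_X\|\,\|\tau^k\|$. Suppose $B\subseteq A\in X$. Compute $T$ with a probe built from $\{B,\Omega\setminus B\}$. By (R1), $T(X,B)$ depends only on $|B|$, $|A|$ and the measures of the other blocks of $X$. It is a Borel function of these numbers, being a pointwise limit of Borel functions. As it is additive and bounded in $|B|$, we get $T(X,B)=|B|\,h(X,A)$, where $h$ depends only on the law of $X$ with its marked block.

\emph{Step 2: the density is a logarithm.} Let $A\in X$, $C\in Z$ and $B\subseteq A\cap C$ with $|B|>0$. Take a probe $p_N$ of $B$ built from a refinement of $Z$. Then $b_Z(\lambda_Xp_N^k)=(\lambda_{XZ}-\lambda_Z)p_N^k$. The probe restricts to a probe of $B$ on $C$, and to $0$ on the other blocks of $Z$. So (R2) gives, in the limit,
\[
h(XZ,A\cap C)-h(Z,C)=h(X|_C,A\cap C).
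\]
For $Z=\{A,\Omega\setminus A\}$ and $C=A$ the right side is $0$. Hence $h(X,A)$ is a function $h(|A|)$ of $|A|$ alone. The identity now reads $h(pp')=h(p)+h(p')$ on $(0,1]$. Since $h$ is Borel, $h=-\beta_k\log$ for a constant $\beta_k$. By additivity,
\[
T(X,B)=\beta_k\int_B\imath_X\qquad\text{for all }X\text{ and }B.
\]

\emph{Step 3: the constant.} Take $B=\Omega$ and $X=U_N$, divide by $N\log2$, and let $N\to\infty$. This gives $\beta_k=\Phi(\tau^{k+1})$. By Lemma~\ref{lem:mix}, $\Phi(\hat\imath_X\hat1_B^{\,k})$ also equals $\Phi(\tau^{k+1})\int_B\imath_X$.
\end{proof}

\section{All degrees; cohomology}\label{sec:all}

\subsection{Minimality and uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Under either hypothesis, $\Phi$ is nonnegative on \eqref{eq:sos} after any substitution of elements of $\Sym(\cV\oplus\cE)$ for $x$ and $y$. Substitute first $x=(\lambda_X)_X$ and $y=(\hat\imath_X)_X$; the gradient term is killed by Proposition~\ref{prop:cond}. Then substitute $x=(\imath_X(\omega)\tau)_X$ and $y=(\imath_X(\omega))_X$; the gradient term is killed because $\Phi(\tau)=1$. With Lemma~\ref{lem:mix} we obtain
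\[
\Phi(g)\ \ge\ \Phi\big(g((\hat\imath_X)_X)\big)=\int_\Omega\Phi\big(g((\imath_X(\omega)\tau)_X)\big)\,d\omega\ \ge\ \ev(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
\emph{Step 1: degree two.} By Theorem~\ref{thm:B}, the restriction $\Phi'$ of $\Phi-\ev$ to $\Sym^2\cV$ is a positive measurable quadratic realization. Let $(\eta,\phi_k,\gamma)$ be its data. Write $\eta(s-t)=\|\beta(s)-\beta(t)\|^2$ with $\beta(0)=0$, and $\phi_k(s-t)=\langle\xi_k(s),\xi_k(t)\rangle$.

Let $X\ne\triv$ and let $Y$ be an independent copy of $X$. By hypothesis $\Phi'(\lambda_X\lambda_Y)=0$. Since $\imath_{XY}=\imath_X+\imath_Y$, formulas \eqref{eq:psi} and \eqref{eq:polar} give
\[
0=2\Phi'(\lambda_X\lambda_Y)=2\big\|\EE\,\beta(\imath_X)\big\|^2+\sum_{k\ge1}\big\|\xi_k(0)-\EE\,e^{-k\imath_X/2}\xi_k(\imath_X)\big\|^2+\gamma .
\]
So every term vanishes. The norm of $\xi_k(s)$ is constant and $\EE\,e^{-k\imath_X/2}<1$, which forces $\phi_k=0$.

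For $t>0$, the function $f(p)=p\,\langle\beta(-\log p),\beta(t)\rangle$ is Borel on $(0,1)$, and $\sum_if(p_i)=0$ for every probability vector with entries in $(0,1)$. Comparing $(p,p',1-p-p')$ with $(p+p',1-p-p')$ shows that $f$ is additive. So $f$ is linear, and then zero. Taking $p=e^{-t}$ gives $\eta(t)=0$. Thus $\Phi'=0$.

\emph{Step 2: all degrees.} Now $\sigma=1$ and $\Psi=0$ in Lemma~\ref{lem:gauss}. The constant sequence $\lambda_X$ is therefore an approximation of $\imath_X$, so $\|\lambda_X-\hat\imath_X\|=0$. By \eqref{eq:tau}, also $\|\tau-1\|=0$. Hence we may replace $\lambda_X$ by $\hat\imath_X$, and $\tau$ by $1$, under $\Phi$. Lemma~\ref{lem:mix} becomes $\Phi(g)=\ev(g)$.
\end{proof}

\begin{Remark}[other positive realizations]\label{rem:ex}
In each example below, $\Phi(g)$ is the expectation of $g((\ell_X)_X)$ for a random family $(\ell_X)$ built from a uniform point $\omega\in\Omega$ and additional randomness. All are positive, measurable and normalized.

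(1) Let $\ell_X=\lfloor\imath_X(\omega)+U\rfloor$, with one independent uniform $U\in[0,1)$ for all $X$. Condition (R2) holds because $t\mapsto\lfloor t+U\rfloor$ has stationary increments.

(2) Take an independent Poisson process of unit intensity on $\Omega\times(0,\infty)$. Let $T_X$ be the first arrival time in the block of $X$ containing $\omega$, and put $\ell_X=\log(T_X/T_\triv)$. This is the Poisson information measure of \cite{Li}, where its conditional mean given $\omega$ is shown to be $\imath_X(\omega)$. Condition (R2) follows by restricting the process to a block and rescaling time. Proposition~\ref{prop:cond} shows that a form of Li's identity is forced by the axioms.

(3) Let $\psi$ be given by \eqref{eq:psi} with Borel data. Given $\omega$, let $(G_X)$ be a centred Gaussian family with $G_\triv=0$ and $\operatorname{Var}(G_X-G_Y)=\psi(s,r)$. It exists, and is compatible with conditioning, by Step~3 in \S\ref{ssec:concl}. Put $\ell_X=\imath_X(\omega)+G_X$. Together with Theorems~\ref{thm:B} and~\ref{thm:C}, this shows that the degree two parts of positive, measurable, normalized realizations are exactly the functionals with integrand $s^2+\psi(s,r)$.
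\end{Remark}

\begin{Remark}[the hypotheses are needed]\label{rem:sharp}
(1) Subtract $I(X;Y)$ from $\ev(\lambda_X\lambda_Y)$ and leave the other degrees unchanged. The variation of information satisfies \eqref{eq:ca}, so this is a measurable normalized realization. It satisfies the independence condition, but the conclusions of Theorems~\ref{thm:A} and~\ref{thm:B} both fail.

(2) Derivations are a known source of irregular information functions \cite{DM}. For a derivation $\partial$ of the field $\R$, put $\ell_X=\imath_X+\partial(|A|)/|A|$ on each $A\in X$. The moments of the $\ell_X$ form a positive realization which satisfies the independence condition. It is normalized, since $\partial1=0$. For a transcendental $p\in(0,1)$ we can choose $\partial p=p(1-p)\log\frac p{1-p}$. Then $\ell_X$ is constant for $X$ with law $(p,1-p)$, whose varentropy is positive. So both theorems fail without measurability.
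\end{Remark}

\subsection{Injectivity}

\begin{proof}[Proof of Corollary~\ref{cor:D}]
Introduce $2n$ variables indexed by $(i,0),(i,1)$, both having the alphabet of $X_i$. Let $V'$ be the span of their formal logarithms. For $\varepsilon\in\{0,1\}^n$ let $g^\varepsilon$ be obtained from $g$ by replacing each index $i$ with $(i,\varepsilon_i)$, and put
\[
\Theta g=\prod_{i}(1-b_{(i,0)})(1-b_{(i,1)})\sum_\varepsilon(-1)^{|\varepsilon|}g^\varepsilon .
\]
This makes sense both for $g\in\Sym^mV$ and for $g\in\FF_\Pi([n])$, and $\Theta$ commutes with $\Phi$. It kills the image of $b_i$, because $(1-b)b=0$. It also kills everything that does not involve the index $i$, because the terms cancel in pairs. By Proposition~\ref{prop:top}(a), $\Phi_*[g]=0$ implies $\Phi(\Theta g)=0$.

\emph{Step 1: $\Phi$ is injective on $\Sym^mV'$ for large alphabets.} Suppose first that $G\in\Sym^mV'$ and $\Phi(G)=0$ for all alphabets. For each nonempty set $J$ of the $2n$ indices choose an integer $k_J\ge0$ and take $Nk_J$ fair coins, all independent. Let the variable with index $j$ consist of the coins of all $J\ni j$. Then $X_T$ is uniform on $2^{Ne_T}$ values, where $e_T=\sum_{J\cap T\ne\varnothing}k_J$. So $\lambda_{X_T}/(N\log2)$ is an approximation of the constant function $e_T$, and
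\[
0=\lim_N\frac{\Phi(G)}{(N\log2)^m}=\Phi(\tau^m)\,G\big((e_T)_T\big).
\]
Since $m$ is even, \eqref{eq:sos} with $x=\tau$, $y=1$ gives $\Phi(\tau^m)\ge1$. The linear map $(k_J)\mapsto(e_T)$ is invertible by M\"obius inversion. Hence $G$ vanishes on a Zariski dense set, and $G=0$.

The kernel of $\Phi$ on the finite-dimensional space $\Sym^mV'$ shrinks as the alphabets grow. It is therefore zero once they all have at least $q$ letters, for some $q$.

\emph{Step 2: $\Theta g=0$ implies $[g]=0$.} In the cube model the symmetric tensor $g$ is a function of $m$ points of $\{0,1\}^n$. Equivalently, it is a function of sets $A_1,\dots,A_n\subseteq[m]$, where $A_i$ lists the points whose $i$-th coordinate is $1$. The operator $b_i$ is multiplication by $1_{A_i=\varnothing}$. So $\Theta g=0$ says that
\[
\sum_\varepsilon(-1)^{|\varepsilon|}g(A_1^{\varepsilon_1},\dots,A_n^{\varepsilon_n})=0\qquad\text{for all nonempty }A_i^0,A_i^1 .
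\]
By multilinearity, $\sum_Ag(A)\prod_iw_i(A_i)=0$ whenever each $w_i$ has sum zero and $w_i(\varnothing)=0$.

Given $C_1,\dots,C_m$ as in Proposition~\ref{prop:top}(b), put $B_i=\{t:\ i\in C_t\}$, so that $\varnothing\ne B_i\ne[m]$. Up to a nonzero factor, the pairing of $g$ with $\nu_{C_1}\cdots\nu_{C_m}$ is the coefficient in $g$ of $h_{C_1}\otimes\dots\otimes h_{C_m}=\prod_i1_{A_i\subseteq B_i}$. By M\"obius inversion this coefficient is the sum above with $w_i(A)=(-1)^{|A\setminus B_i|}1_{A\supseteq B_i}$. These $w_i$ satisfy both conditions. So all the pairings vanish, and $[g]=0$.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{enumerate}[leftmargin=2em]
\item Describe the positive realizations in all degrees. Are there any that are negative on some nonnegative polynomial?
\item Can $q$ in Corollary~\ref{cor:D} be chosen independently of $\Phi$? For $\Phi=\ev$ one can take $q=2$ by \cite{LKS}.
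\item Is a positive measurable quadratic realization determined by the maps it induces on $H^2(S,\LL^{(2)})$, for two variables and all alphabets?
\end{enumerate}

\end{document}
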